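# The Price of a Finite Ladder: Limits of QoE-driven Video Delivery in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network that streams stored video and maximizes its clients' average Quality of Experience (QoE), defined as mean quality minus $\eta$ times the temporal variance of quality. When quality ranges over a continuum, the algorithm NOVA of Joseph and de Veciana asymptotically matches the offline optimum. We ask how much of this survives when each segment offers a finite ladder of qualities that starts at zero and has gaps of at most $\Delta$.

It is NP-hard to guarantee a loss per client below $\eta\Delta^2/12$, even offline and in a single cell with two peak rates. For general convex rate regions and $\eta\Delta\le2$, the bound rises to $\eta\Delta^2/4$. This second bound also holds unconditionally, at subexponential horizons, for controllers that see the network only through a max-weight scheduler.

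Conversely, suppose the inputs are stationary ergodic and every client can always sustain the lowest quality. Then a dithered variant of NOVA has asymptotic expected loss at most $\min\{\eta\Delta^2/4,\ \eta\Delta^2/12+2\Delta\}$. So the constant $1/4$ is optimal for general networks when $\eta\Delta\le 2$, and $1/12$ is optimal as $\eta\Delta\to\infty$, already in a single cell. NOVA's own rule for finite ladders can incur a loss linear in $\Delta$.

## I. Introduction

Adaptive video delivery involves two decisions: the network divides its capacity among clients, and each client picks a quality for each segment. Viewers dislike fluctuations in quality, so a natural goal is

$$\max\ \frac1N\sum_{i=1}^N\big(\text{Mean quality}_i-\eta\cdot\text{Variance of quality}_i\big)$$

subject to rebuffering and network constraints. Joseph and de Veciana [1] proved that a simple, asynchronous, online algorithm, NOVA, does asymptotically as well as a scheme that knows the future.

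Their theorem lets a client request any quality in an interval. A DASH server stores only a finite *ladder* of representations, whose qualities we call *rungs*. For this case [1, Section VI-E] restricts NOVA's maximization to the ladder. This is the version that is simulated and proposed for deployment, and it comes with no guarantee.

Finite action sets are usually harmless in network optimization, because time sharing fills the gaps between actions. Here time sharing creates variance, which the objective penalizes. We show that no efficient algorithm recovers the guarantee of [1], and we quantify the unavoidable loss.

### A. Main contributions

Loss is measured per client, against the offline optimum *with the same ladders*. Rungs are at most $\Delta$ apart, and every ladder contains quality zero.

1. *Single cell (Theorem 1).* For all $\eta$ and $\Delta$, it is NP-hard to guarantee a loss below $\eta\Delta^2/12$ in the channel model simulated in [1]. All clients may watch the same video. For the metric "mean minus standard deviation" reported in [1], the bound is $\Delta/\sqrt{12}$.
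2. *General networks (Theorem 2).* For $\eta\Delta\le2$, it is NP-hard to guarantee a loss below $\eta\Delta^2/4$. A controller that only sets scheduler weights needs exponentially many slots to do better, whatever its computing power.
3. *A matching algorithm (Theorem 3).* Under the assumptions of Section II, an online, asynchronous algorithm has asymptotic expected loss at most $\min\{\eta\Delta^2/4,\ \eta\Delta^2/12+2\Delta\}$.
4. *The rule in [1] (Proposition 1).* Started from a mean estimate $m_0\ge\Delta$, it can lose almost $m_0\min\{\eta\Delta,1\}$ with two clients on a constant channel.

For a single cell the bounds are always within a factor of three, and their ratio tends to one as $\eta\Delta\to\infty$. We do not determine the single-cell constant for bounded $\eta\Delta$.

The single-cell bound has an unusual source. The ladders of different segments can be staggered so that they agree only at quality zero. Every client with appreciable quality then suffers the quantization noise $\Delta^2/12$. The variance penalty becomes a fixed charge for serving a client, and scheduling becomes a covering problem.

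### B. Related work

The variance-aware algorithms of [1], [2] rely on convex sets of quality choices. The algorithms of [3], [4] handle finite ladders near-optimally, but their objectives do not penalize time sharing. Reznik [5] studies ladder design for a client that plays the highest sustainable rung, without a variance penalty or a shared scheduler.

Mean-variance optimization is NP-hard in Markov decision processes when the variance is that of the cumulative reward [6]. For steady-state variance, local optima are a known obstacle, and the global optimum can be found by searching over a scalar "pseudo mean" [7]. With $N$ clients that search is $N$-dimensional.

Aubin and Ekeland [8] and Udell and Boyd [9] bound the loss from convexifying a separable problem by the nonconvexity of its terms. The latter also note that such problems are hard to approximate in general. The value $\eta\Delta^2/4$ is the nonconvexity of a two-rung client's QoE. We know of no earlier approximation threshold for the problem of [1].

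Our reductions start from a theorem of Guruswami and Lee [10]. The unconditional bound adapts the hidden-point argument for norm maximization with oracles [11], together with a splitting of Rademacher sums from [12]. The algorithm keeps the architecture of [1] and adds dithering [13]. As in [14], it learns from unrounded values while acting on rounded ones. Its analysis uses standard drift [15] and online gradient [16] arguments.

### C. Notation

We write $x^+=\max(x,0)$, $\mathbf 1$ for the all-ones vector, and $\operatorname{dist}(x,Q)$ for the distance from $x$ to a set $Q$. The symbol $\operatorname{avg}_s$ denotes the average over $s=1,\dots,S$. We drop the client index when only one client is involved.

### D. Organization of the paper

Section II gives the model. Section III formulates the offline problem and states the lower bounds. Section IV presents the algorithm and examines the rule in [1]. Sections V and VI contain the proofs of the theorems, and Section VII concludes.

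## II. System model

We follow the setting of [1, Section VII]: segments have equal duration, the variance penalty is linear, and there are no cost constraints. The unit of time is one segment. Slots have length $\tau$, where $1/\tau$ is an integer.

In slot $k$ the network chooses a vector of rates $r$ from a region $R_k$. Segment $s$ of client $i$ has a *type* $F_{i,s}=(Q_{i,s},f_{i,s})$, consisting of a ladder and the sizes of its representations. We extend each size function $f$ to $[0,\max Q]$ by linear interpolation.

---

**Assumptions**

**A.1** The process $(R_k)_k$ and each process $(F_{i,s})_s$ are stationary ergodic and take finitely many values.

**A.2** Each region is a nonempty compact convex subset of $[r_{\min},r_{\max}]^N$.

**A.3** Each ladder is a finite subset of $[0,q_{\max}]$ that contains $0$. Consecutive rungs differ by at most $\Delta$.

**A.4** Each $f$ is convex, has slopes at least $a_{\min}>0$, and takes values in $[f_{\min},f_{\max}]$ with $f_{\min}>0$. Moreover $f(0)<r_{\min}$.

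---

The last inequality is the strict feasibility condition of [1]. A *single cell* is a network whose regions have the form

$$R_k=\Big\{r\ge r_{\min}\mathbf 1:\ \sum_i r_i/p_{i,k}\le1\Big\},$$

where $p_{i,k}$ is the peak rate of client $i$ in slot $k$.

Fix $\eta>0$. A client that receives qualities $q_1,\dots,q_S$ with mean $\mu$ has QoE

$$e(q)=\mu-\eta\operatorname{Var}(q)=\max_{a\in\mathbb R}\ \operatorname{avg}_s\big[q_s-\eta(q_s-a)^2\big].\tag{1}$$

## III. Offline optimization formulation and lower bounds

For $\beta\ge0$, the problem $\mathrm{OPT}_\beta(S)$ is to maximize $\frac1N\sum_ie(q_i)$ over qualities $q_{i,s}\in Q_{i,s}$ and rates $r_k\in R_k$, subject to

$$\operatorname{avg}_s f_{i,s}(q_{i,s})\le(1+\beta)\,\bar r_i\qquad\text{for all }i.\tag{2}$$

Here $\bar r_i$ is the average rate of client $i$ during $[0,S]$. Condition (2) is the constraint of [1] that allows a rebuffering fraction $\beta$. Let $\phi_S(\beta)$ be the optimal value. The *loss* of a schedule is $\phi_S(0)$ minus its average QoE.

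A *periodic instance* has $\tau=1$ and lists one period of regions and types. With a uniformly random starting point, it satisfies A.1. Our first result allows a general variance penalty $U$. The model above has $U(v)=\eta v$.

**Theorem 1.** *Replace $\eta\operatorname{Var}(q)$ by $U(\operatorname{Var}(q))$, where $U$ is continuous and nondecreasing with $U(0)=0$. For every rational $\Delta>0$ and every $\delta>0$ there are constants $\beta>0$, $q_{\max}$ and $\Phi$ for which it is NP-hard to distinguish between periodic single-cell instances of the following two kinds:*

- *(Yes) $\phi_S(0)\ge\Phi$ for every multiple $S$ of the period;*
- *(No) $\phi_S(\beta)\le\Phi-U(\Delta^2/12)+\delta$ for every such $S$.*

*This holds even if all clients watch the same video, all sizes are given by one affine function, and peak rates take only two values, $p$ and $p/2$.*

For the next result, call a controller *scheduler-driven* if it works as follows. In each slot it chooses weights $w$, and a scheduler allocates a maximizer of $w\cdot r$ over the region. The controller learns about the region only from these allocations. It may be randomized and computationally unbounded. NOVA is of this kind.

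**Theorem 2.** *Let $\Delta$ be rational, $\eta\Delta\le2$ and $\delta>0$. There are $\beta,c>0$ such that the following hold, even with $\tau=1$, a constant region, and identical clients with ladder $\{0,\Delta\}$.*

*(a) For regions given by link capacity constraints, it is NP-hard to distinguish between $\phi_S(0)\ge\Delta/2$ for all $S$ and $\phi_S(\beta)\le\Delta/2-\eta\Delta^2/4+\delta$ for all $S$.*

*(b) Let $N$ be large and $S\le e^{cN}$. For every scheduler-driven controller that satisfies (2), there are a region and a scheduler for which its expected loss is at least $\eta\Delta^2/4-\delta$.*

The NP-hardness statements apply to online and randomized schemes as well. Suppose a polynomial-time scheme always satisfies (2), and its expected loss beats the relevant bound by $2\delta$ once $S$ exceeds a polynomial in the instance size. Run it for such an $S$ that is a multiple of the period. On No instances its QoE never exceeds the stated threshold. On Yes instances it does so with constant probability, since QoE is at most $q_{\max}$. Hence $\mathrm{NP}=\mathrm{RP}$.

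## IV. An online algorithm for finite ladders

### A. The algorithm D-NOVA

The algorithm has a step size $\epsilon$ and a regularization parameter $\nu$, with $0<\nu\le1$ and $0<\epsilon\le1/(2\eta+2)$. Define

$$H(x,m)=x-\eta(x-m)^2-\nu m^2,\qquad g(x,m)=\frac{\partial H}{\partial m}=2\eta(x-m)-2\nu m.$$

Each client runs on its own clock and requests segment $s$ at a time $t_s$. Its *price* is

$$b(t)=\epsilon\,(t-s+1)\qquad\text{for }t_s\le t<t_{s+1}.$$

As in NOVA, the price rises at rate $\epsilon$ and drops by $\epsilon$ at each request. Write $P_s=b(t_s)$.

---

**D-NOVA**

**INIT.** Each client sets $t_1=0$ and $m_1=0$.

**ALLOCATE.** At the start of slot $k$, choose $r\in R_k$ maximizing $\sum_ib_ir_i$.

**ADAPT.** At time $t_s$ the client computes

$$x_s=\arg\max_{0\le x\le\max Q_s}\big[H(x,m_s)-P_sf_s(x)\big],\qquad m_{s+1}=m_s+\epsilon\,g(x_s,m_s).$$

It rounds $x_s$ to a rung $q_s$, using one of the following modes throughout.

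- *Unbiased mode.* Choose $q_s$ at random from the two rungs surrounding $x_s$, with mean $x_s$. Set $z_s=f_s(q_s)$.
- *Shifted mode.* Draw $\theta$ uniformly from $[\Delta/2,3\Delta/2]$ once, at the start. Let $q_s$ be a rung nearest to $(x_s-\theta)^+$. Set $z_s=f_s(x_s)$.

The request is complete once $z_s$ bits have been allocated to the client after $t_s$. The time $t_{s+1}$ is the later of the completion time and $s$.

---

In shifted mode $q_s\le x_s$, so $z_s$ bits suffice and any surplus is padding. In both modes the estimate $m_s$ is updated with the unrounded value $x_s$. The algorithm needs one weighted-sum maximization per slot and one scalar maximization per segment.

For each of the $N+1$ input processes, consider the expected $\ell_1$ distance between its marginal law and the empirical law of $W$ consecutive terms. Let $\omega(W)$ be the largest of these. By A.1, $\omega(W)\to0$.

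In Theorem 3 and its proof, constants in $O(\cdot)$ are polynomial in $\eta$, $1/\eta$, $\Delta$, $q_{\max}$, $r_{\max}$, $1/r_{\min}$, $f_{\max}$, $1/f_{\min}$ and $1/a_{\min}$. They depend on nothing else, and in particular not on $N$.

**Theorem 3.** *Assume A.1–A.4. For any integer $W\ge1$, let $A=\epsilon W+\omega(W)+1/(\epsilon S)$.*

*(a) Feasibility: D-NOVA completes segment $s$ by time $s+O(1/\epsilon)$. It therefore never stalls after a startup delay of $O(1/\epsilon)$, and it satisfies (2) with $\beta=O(1/(\epsilon S))$.*

*(b) Loss: its expected loss is at most $\Lambda+O(\nu+\sqrt{A/\nu})$, where*

$$\Lambda=\begin{cases}\eta\Delta^2/4&\text{in unbiased mode,}\\ \eta\Delta^2/12+2\Delta&\text{in shifted mode.}\end{cases}$$

The error term vanishes on letting $S\to\infty$, $\epsilon\to0$, $W\to\infty$ and $\nu\to0$, in that order. For period $T$ we have $\omega(W)\le2T/W$. So on the instances of Theorems 1 and 2, a polynomial horizon makes the error smaller than any fixed constant. D-NOVA is also scheduler-driven. Thus Theorem 3 matches Theorem 2, and it matches Theorem 1 to within $2\Delta$.

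### B. The finite-ladder rule of NOVA

The rule in [1, Section VII] uses a continuous weight function $h$ that is nonnegative and strictly increasing on $[0,\infty)$. Clients download segments back to back. Each request maximizes

$$q-\eta(q-m)^2-h(b)f(q)$$

over the ladder, then adds $\epsilon(q-m)$ to $m$ and subtracts $\epsilon$ from $b$. In each slot the scheduler maximizes $\sum_ih(b_i)r_i$, and every $b_i$ grows by $\epsilon\tau$.

It is noted in [1] that a large variance penalty may block upward moves. The next example shows that the rule can stall for every $\eta>0$, at a cost linear in $\Delta$.

**Proposition 1.** *Fix initial values $m_0\ge\Delta$ and $b_0>0$, and let $0<\kappa<\min\{\eta\Delta,1\}$. There is a two-client cell with constant channel and content in which this rule loses at least $\kappa m_0$, for all small enough $\epsilon$ and all $S$.*

*Proof.* Let $P=h(b_0)>0$ and $f_0>0$, and set

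$$f_1(q)=f_0+(1-\kappa)q/P,\qquad f_2(q)=f_0+(1+\kappa)q/P.$$

Use any ladder satisfying A.3 that has consecutive rungs $m_0-\Delta,\ m_0,\ m_0+\Delta$ and top rung $2m_0(1+\kappa)$. Both peak rates equal $C=f_1(m_0)+f_2(m_0)$. Choose $r_{\min}$ with

$$0<r_{\min}-f_0<\min\{2\kappa^2,\,1-\kappa\}\,m_0/P.$$

Giving client 1 the top rung and client 2 quality zero is feasible. Hence $\phi_S(0)\ge(1+\kappa)m_0$.

We show by induction on requests that the rule always chooses $m_0$. Suppose it has done so up to time $t$, so that both mean estimates equal $m_0$. Let $Z_i(t)=f_i(m_0)t-\int_0^tr_i$. Counting slots and requests gives

$$\big|b_i-b_0-\epsilon Z_i/f_i(m_0)\big|\le2\epsilon.$$

The scheduler uses the whole capacity, so $Z_1+Z_2=0$. If $Z_i>4C$ at the start of a slot, client $i$ has the larger weight. It then receives $C-r_{\min}>f_i(m_0)$, and $Z_i$ decreases. Thus $|Z_i|\le5C$, and $b_i-b_0=O(\epsilon)$ uniformly in $t$.

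For small $\epsilon$ it follows that $|1-h(b_i)f_i'|<\eta\Delta$. Moving one rung away from $m_0$ changes the objective by $\pm\Delta(1-h(b_i)f_i')-\eta\Delta^2<0$. By concavity, the next request is again for $m_0$. The average QoE is therefore $m_0$. ∎

The simulations in [1] use $\eta=0.05$ and $m_0=25$. With these values and $\Delta=5$, the example loses almost $6.25$ quality points. The asymptotic guarantee of D-NOVA is $0.3125$.

## V. Proofs of the lower bounds

We use the following published result. Hyperedges are counted with multiplicity.

**Theorem GL** (Guruswami and Lee [10]). *For all integers $\ell,\chi\ge2$ and every $\alpha>0$ there is $\gamma>0$ such that, given an $\ell\chi$-uniform hypergraph $(V,E)$, it is NP-hard to distinguish between the following cases.*

- *(Yes) There is a $\chi$-coloring of $V$ in which every hyperedge contains at least $\ell-1$ vertices of each color.*
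- *(No) Every set of at least $\alpha|V|$ vertices contains at least $\gamma|E|$ hyperedges.*

Throughout this section we measure quality in units of $\Delta$. Thus $\Delta=1$, $\eta$ is replaced by $\eta\Delta$, and $U(v)$ is replaced by $U(\Delta^2v)/\Delta$. Let $J>12$ be a large integer, and put

$$\alpha=1/J,\qquad r_{\min}=\alpha,\qquad f(q)=q+\alpha/2.$$

### A. Staggered ladders and proof of Theorem 1

For a positive integer $q_{\max}$ and $j=1,\dots,J$, let

$$Q^{(j)}=\{0\}\cup\big((j/J+\mathbb Z)\cap[0,q_{\max}]\big).$$

In the *staggered video*, segment $s$ has ladder $Q^{(j)}$ with $j\equiv s\pmod J$.

**Lemma 1.** *Let $J$ divide $S$. In the staggered video:*

*(a) every quality sequence with mean $\mu\ge1/2$ has variance at least $1/12-\alpha$;*

*(b) for each $y\in[0,q_{\max}]$ there is a quality sequence with values in $(y-1,y]$, and hence with variance at most $1/4$.*

*Proof.* (a) The rung $0$ is at distance at least $1/2$ from $\mu$. So $\operatorname{dist}(\mu,Q^{(j)})\ge\operatorname{dist}(\mu-j/J,\mathbb Z)$, and the variance is at least

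$$\frac1J\sum_{j=1}^J\operatorname{dist}(\mu-j/J,\mathbb Z)^2.$$

This is a Riemann sum of a 1-periodic, 1-Lipschitz function with mean $1/12$.

(b) In each segment choose the highest rung not exceeding $y$. ∎

*Proof of Theorem 1.* Apply Theorem GL with $\ell=2$, $\chi=J$ and $\alpha=1/J$. Fix an integer $M\ge(1+2U(1/12))/\gamma$, and set

$$q_{\max}=4MJ^2,\qquad\beta=\alpha/M,\qquad\Phi=M-\alpha\big(3+U(1/4)\big).$$

*Construction.* Let $n=|V|$, let $d_v$ be the degree of vertex $v$, and let $\bar d=2J|E|/n$ be the average degree. Give vertex $v$ a group of $n_v=1+\lfloor\alpha d_v/\bar d\rfloor$ clients. Then

$$n\le N\le(1+\alpha)n,\qquad d_v/n_v\le J\bar d.$$

All clients watch the staggered video. The slots cycle through the hyperedges. In a slot of hyperedge $e$, the clients of the vertices in $e$ have peak rate $p=MN$, and all others have peak rate $p/2$. The period is $J|E|$.

*Yes case.* Some color class $B$ has at most $\alpha N$ clients, and $B$ meets every hyperedge. In a slot of $e$, first give every client the rate $\alpha$. This uses at most a fraction $2\alpha N/p$ of the slot. Then pick $v\in e\cap B$, and divide an additional rate $p-2\alpha N$ equally among the clients of $v$.

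Let $y_i$ be the average additional rate of client $i$. Then $\sum_iy_i=(M-2\alpha)N$. For a client of vertex $v$,

$$y_i\le\frac{p\,d_v}{n_v|E|}\le\frac{2MJ^2N}{n}\le q_{\max}.$$

Clients outside $B$ have $y_i=0$. They choose quality zero and have QoE zero. Clients in $B$ use Lemma 1(b) with $y=y_i$. They satisfy (2) with no rebuffering and have QoE at least $y_i-1-U(1/4)$. Averaging gives $\phi_S(0)\ge\Phi$.

*No case.* Consider a feasible solution of $\mathrm{OPT}_\beta(S)$, with mean qualities $\mu_i$. By (2), $\mu_i\le(1+\beta)\bar r_i$. Since $\sum_i\bar r_i\le p$,

$$\frac1N\sum_i\mu_i\le M+\alpha.$$

Call a client *low* if $\mu_i<1/2$. Let $I$ be the set of vertices all of whose clients are low.

Suppose first that $|I|<\alpha n$. A vertex outside $I$ has at most $n_v-1$ low clients. So there are at most $|I|+(N-n)\le2\alpha N$ low clients in total. By Lemma 1(a), the average QoE is at most

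$$M+\alpha-(1-2\alpha)\,U(1/12-\alpha).\tag{3}$$

Suppose instead that $|I|\ge\alpha n$. In at least a fraction $\gamma$ of the slots, every client with peak rate $p$ is low. In those slots the clients that are not low receive at most $p/2$ in total. Therefore

$$\frac1N\sum_i\mu_i\le\frac12+(1+\beta)M\Big(1-\frac\gamma2\Big)\le M+\alpha+\frac12-\frac{\gamma M}2\le M+\alpha-U(1/12).$$

So (3) bounds the average QoE in this case too.

The difference between $\Phi$ and (3) is

$$(1-2\alpha)U(1/12-\alpha)-\alpha\big(4+U(1/4)\big).$$

It tends to $U(1/12)$ as $J\to\infty$, which proves the theorem. ∎

The density statement in Theorem GL serves only to keep $q_{\max}$, $\beta$ and $\Phi$ constant. If one assumes only that $(V,E)$ has no independent set of size $\alpha|V|$, the same proof works with $\gamma=1/|E|$ and polynomially bounded parameters.

### B. Proof of Theorem 2

With ladder $\{0,1\}$, a client with mean quality $\mu$ has QoE $\psi(\mu)=\mu-\eta\mu(1-\mu)$. This function is convex. Since $\eta\le2$, we have $\psi(0)=0\le\psi(1/2)$ and $\psi'\le3$ on $[0,1]$. Hence

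$$\psi(\mu)\le\tfrac12-\tfrac\eta4+3\big(\mu-\tfrac12\big)^+.$$

Take $\beta=\alpha$ and a region $\alpha\mathbf 1+K$, where $K\subseteq[0,1]^N$ is convex. If the average rate vector is $\alpha\mathbf 1+y$, then (2) gives $\mu_i\le y_i+2\alpha$. Consequently,

$$\frac1N\sum_i\big(y_i-\tfrac12\big)^+\le\alpha\quad\Longrightarrow\quad\text{average QoE}\le\tfrac12-\tfrac\eta4+9\alpha.\tag{4}$$

On the other hand, if $K$ contains $\xi\in\{0,1\}^N$, then $\phi_S(0)\ge\frac1N\sum_i\xi_i$.

*Part (a).* Apply Theorem GL with $\ell=J$ and $\chi=2$. Vertices are clients and hyperedges are links:

$$K=\Big\{y\in[0,1]^V:\ \sum_{i\in e}y_i\le J+1\ \text{ for all }e\in E\Big\}.$$

In the Yes case each color appears at most $J+1$ times in each hyperedge. The indicator of the larger color class lies in $K$, so $\phi_S(0)\ge1/2$.

In the No case take any $y\in K$. The set $\{i:y_i>(1+\alpha)/2\}$ contains no hyperedge, so it has fewer than $\alpha N$ elements. Hence the hypothesis of (4) holds. Taking $J$ large proves (a).

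*Part (b).* Let $\xi$ be uniform on $\{0,1\}^N$, and define

$$K_0=\big\{y\in[0,1]^N:\|y-\tfrac12\mathbf 1\|_2\le\alpha\sqrt N\big\},\qquad K_\xi=\operatorname{conv}(K_0\cup\{\xi\}).$$

Fix a maximizer $y(w)$ of $w\cdot y$ over $K_0$ for each $w$. On $K_\xi$, the scheduler returns $\xi$ if $w\cdot\xi>w\cdot y(w)$, and returns $y(w)$ otherwise.

The set $K_0$ is the intersection of a cube and a ball with a common interior point. Its support function is therefore the infimal convolution of theirs. So each $w$ can be written as $w'+w''$ with

$$w\cdot\big(y(w)-\tfrac12\mathbf 1\big)=\tfrac12\|w'\|_1+\alpha\sqrt N\|w''\|_2.$$

Since $w'\cdot(\xi-\frac12\mathbf 1)\le\frac12\|w'\|_1$, Hoeffding's inequality gives, for fixed $w$,

$$\Pr\big[w\cdot\xi>w\cdot y(w)\big]\le\Pr\big[w''\cdot(\xi-\tfrac12\mathbf 1)>\alpha\sqrt N\|w''\|_2\big]\le e^{-2\alpha^2N}.$$

The weights that the controller produces when run on $K_0$ are independent of $\xi$. With probability at least $1-Se^{-2\alpha^2N}$, the run on $K_\xi$ is identical to that run for $S$ slots. In that event the average allocation lies in $K_0$, and (4) applies by the Cauchy–Schwarz inequality. Otherwise the QoE is at most $1$.

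Also $\mathbb E\,\phi_S(0)\ge1/2$. So for some $\xi$ the expected loss is at least $\eta/4-9\alpha-Se^{-2\alpha^2N}$. Take $J$ large and $c=\alpha^2$. ∎

## VI. Proof of the guarantee for D-NOVA

We first introduce a stationary convex problem, then relate the segment and slot clocks. These steps show that the unrounded decisions approach the stationary optimum. Finally we bound the cost of rounding.

### A. An auxiliary stationary problem

Let $F_i=(Q_i,f_i)$ and $R$ have the marginal laws of the inputs. Consider maximizing $\sum_i\mathbb E\,H(x_i(F_i),m_i)$ over $x_i(F)\in[0,\max Q]$, $m_i\in\mathbb R$ and $r(R)\in R$, subject to

$$\mathbb E f_i(x_i(F_i))\le\mathbb E\,r_i(R)\qquad\text{for all }i.$$

The objective is concave and tends to $-\infty$ as $\|m\|\to\infty$. By A.4, $x=0$ is strictly feasible. So there are an optimum $(x^*,m^*,r^*)$ and multipliers $\lambda\ge0$ with the following properties.

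- **(K1)** $x_i^*(F)$ maximizes $H(x,m_i^*)-\lambda_if(x)$ for each type $F$, and $\mathbb E\,g(x_i^*(F_i),m_i^*)=0$.
- **(K2)** $r^*(R)$ maximizes $\lambda\cdot r$ over $R$.
- **(K3)** With $\sigma_i=\mathbb Ef_i(x_i^*(F_i))$ and $\rho_i=\mathbb E\,r_i^*(R)$, we have $\sigma_i\le\rho_i$ and $\lambda_i(\rho_i-\sigma_i)=0$.

By (K1), $m_i^*=\eta\,\mathbb Ex_i^*/(\eta+\nu)$, which lies in $[0,\mathbb Ex_i^*]$.

Let $b_{\max}=(1+2\eta q_{\max})/a_{\min}$. If $m\le q_{\max}$ and $P\ge b_{\max}$, then $H(x,m)-Pf(x)$ is maximized at $x=0$. Together with (K3) and A.4, this shows that $\lambda_i\le b_{\max}$.

Write $x_s^*=x^*(F_s)$, $g_s^*=g(x_s^*,m^*)$, and $\Phi^*=\frac1N\sum_i\mathbb E\,H(x_i^*,m_i^*)$.

**Lemma 2.** *Let $P\ge0$, and let $x$ maximize $H(\cdot,m)-Pf(\cdot)$ on $[0,\max Q]$. For all $x'\in[0,\max Q]$ and $m'\in\mathbb R$,*

$$H(x',m')-Pf(x')\le H(x,m)-Pf(x)+g(x,m)(m'-m)-D,$$

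*where $D=\eta\big((x'-x)-(m'-m)\big)^2+\nu(m'-m)^2$.*

*Proof.* Since $H$ is quadratic,

$$H(x',m')=H(x,m)+\partial_xH(x,m)(x'-x)+g(x,m)(m'-m)-D.$$

Optimality of $x$ and convexity of $f$ give $\partial_xH(x,m)(x'-x)\le P(f(x')-f(x))$. ∎

Theorem 3(b) is trivial when $A>1$. So in the estimates involving $A$ we assume $A\le1$, which gives $W/S\le1/(\epsilon S)\le A$.

**Lemma 3.** *Let $(X_j)$ be one of the input processes, and let $G=O(1)$ be a function with $\mathbb E\,G(X_1)=0$. Let $a_j$ be arbitrary random variables with $a_j=O(1)$ and $a_{j+1}-a_j=O(\epsilon)$. Then for $n\ge S$,*

$$\mathbb E\Big|\frac1n\sum_{j\le n}a_jG(X_j)\Big|=O(A).$$

*Proof.* Divide the indices into blocks of length $W$. Discarding the incomplete block costs $O(W/n)$. Replacing $a_j$ by its first value in each block costs $O(\epsilon W)$. The average of $G$ over a block has expected absolute value $O(\omega(W))$. ∎

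**Lemma 4.** $\mathbb E\,\phi_S(0)\le\Phi^*+O(\nu+A)$.

*Proof.* Take a feasible offline solution, and consider a client with mean quality $\mu$. Then $e(q)=\operatorname{avg}_sH(q_s,\mu)+\nu\mu^2$. Lemma 2 at $(x_s^*,m^*,\lambda)$ gives

$$e(q)\le\operatorname{avg}_sH(x_s^*,m^*)+\lambda\operatorname{avg}_s\big[f_s(q_s)-f_s(x_s^*)\big]+q_{\max}|\operatorname{avg}_sg_s^*|+O(\nu).$$

Sum over clients. By (2) and (K2), $\sum_i\lambda_i\operatorname{avg}_sf_{i,s}(q_{i,s})$ is at most the average of $\lambda\cdot r^*(R_k)$ over the slots. The resulting bound does not depend on the offline solution. Take expectations, and use (K3) and Lemma 3. ∎

### B. Relating the two clocks

**Lemma 5.** *For each client, $m_s\in[0,q_{\max}]$, $0\le b(t)=O(1)$, and $s\le t_{s+1}\le s+O(1/\epsilon)$. Moreover, with $u_s=P_s-\lambda$ and $u(t)=b(t)-\lambda$,*

$$\sum_{s\le S}u_s=\int_0^Su(t)\,dt+O(\epsilon S+1/\epsilon),\tag{5}$$

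$$\sum_{s\le S}u_sz_s\ge\int_0^Su(t)r(t)\,dt-O(\epsilon S+1/\epsilon).\tag{6}$$

*Proof.* The update $m_{s+1}=(1-2\epsilon(\eta+\nu))m_s+2\epsilon\eta x_s$ preserves $[0,q_{\max}]$. By construction $t_s\ge s-1$, so $b\ge0$. Also

$$f_{\min}/r_{\max}\le t_{s+1}-t_s\le\max\{1,f_{\max}/r_{\min}\},\qquad P_{s+1}-P_s=\epsilon(t_{s+1}-t_s-1).$$

If $P_s\ge b_{\max}$, then $x_s=0$ and $z_s=f_s(0)<r_{\min}$. In that case $t_{s+1}-t_s\le1$ and $P_{s+1}\le P_s$. Hence $P_s\le b_{\max}+O(\epsilon)$ for all $s$, which gives the bounds on $b$ and $t_{s+1}$.

On $[t_s,t_{s+1})$ we have $u(t)=u_s+O(\epsilon)$. Therefore

$$\int_{t_s}^{t_{s+1}}u=u_s+\frac{u_s(u_{s+1}-u_s)}{\epsilon}+O(\epsilon)=u_s+\frac{u_{s+1}^2-u_s^2}{2\epsilon}+O(\epsilon).$$

Summing over $s$ and using $t_{S+1}-S=O(1/\epsilon)$ proves (5).

For (6), the download of segment $s$ contributes $u_sz_s+O(\epsilon)$ to $\int ur$. During any subsequent wait we have $t<s$, so $u(t)\le b(t)\le\epsilon$. The wait thus contributes at most $O(\epsilon)$. Sum over $s$ as before. ∎

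The lower bound on $t_{s+1}-t_s$ also shows that $b$ changes by $O(\epsilon)$ within a slot.

**Lemma 6.** *In either mode, $\frac1N\sum_i\mathbb E\operatorname{avg}_s|x_{i,s}-x^*_{i,s}|=O(\sqrt{A/\nu})$.*

*Proof.* Fix a client, and let $g_s=g(x_s,m_s)$. Apply Lemma 2 at $(x_s,m_s,P_s)$ with $(x',m')=(x_s^*,m^*)$. Apply it again at $(x_s^*,m^*,\lambda)$ with $(x',m')=(x_s,m_s)$. Both applications have the same remainder $D_s$, and adding them gives

$$2D_s\le u_s\big(f_s(x_s^*)-f_s(x_s)\big)+(g_s-g_s^*)(m^*-m_s).\tag{7}$$

We sum over $s\le S$ and take expectations. The update of $m_s$ gives

$$g_s(m^*-m_s)=\frac{(m_s-m^*)^2-(m_{s+1}-m^*)^2}{2\epsilon}+\frac{\epsilon g_s^2}2,$$

so these terms sum to $O(AS)$. By (K1) and Lemma 3, the terms $g_s^*(m_s-m^*)$ also contribute $O(AS)$.

Let $r^*(t)$ denote $r^*(R_k)$ during slot $k$. Then

$$\begin{aligned}
\mathbb E\sum_su_sf_s(x_s^*)&=\sigma\,\mathbb E\int_0^Su+O(AS)&&\text{by Lemma 3 and (5),}\\
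&\le\rho\,\mathbb E\int_0^Su+O(AS)&&\text{by (K3) and }b\ge0,\\
&=\mathbb E\int_0^Su\,r^*+O(AS)&&\text{by Lemma 3 for the slots.}
\end{aligned}$$

In unbiased mode, $u_s$ and $x_s$ are determined before segment $s$ is rounded, and $f_s$ is affine between adjacent rungs. So in both modes $\mathbb E\,u_sz_s=\mathbb E\,u_sf_s(x_s)$. By (6),

$$\mathbb E\sum_su_sf_s(x_s)\ge\mathbb E\int_0^Su\,r-O(AS).$$

Now sum over clients. At each time,

$$\sum_iu_i(r_i^*-r_i)=b\cdot(r^*-r)+\lambda\cdot(r-r^*)\le O(N\epsilon),$$

by the ALLOCATE step and (K2). Thus (7) yields $\mathbb E\sum_{i,s}D_{i,s}=O(ANS)$. Finally $(x_s-x_s^*)^2\le(2/\eta+2/\nu)D_s$, and the Cauchy–Schwarz inequality completes the proof. ∎

### C. Rounding and proof of Theorem 3

The next lemma shows that irregular ladders produce no more quantization noise than uniform ones.

**Lemma 7.** *Let $Q\subset\mathbb R$ be discrete and unbounded in both directions, with gaps at most $\Delta$. The average of $\operatorname{dist}(y,Q)^2$ over any interval of length $\Delta$ is at most $\Delta^2/12$.*

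*Proof.* Rescale so that the interval is $[0,1]$. Let $y_1\le y_2$ be the first and last points of $Q$ in it. We compare with $\operatorname{dist}(y,\mathbb Z)$ on three pieces.

- On $[0,y_1]$, the gap condition gives $\operatorname{dist}(y,Q)\le\operatorname{dist}(y_1-y,\mathbb Z)$.
- On $[y_2,1]$, it gives $\operatorname{dist}(y,Q)\le\operatorname{dist}(y-y_2,\mathbb Z)$.
- On $[y_1,y_2]$, we have $\operatorname{dist}(y,Q)\le\min(y-y_1,y_2-y)\le\operatorname{dist}(y,\mathbb Z)$.

After reflecting the two outer pieces, the integral of $\operatorname{dist}(y,Q)^2$ over each piece is at most that of $\operatorname{dist}(y,\mathbb Z)^2$ over the same piece. These add up to $1/12$. ∎

*Proof of Theorem 3.* Part (a) follows from Lemma 5, because

$$\sum_{s\le S}f_s(q_s)\le\int_0^{t_{S+1}}r\le\int_0^Sr+O(1/\epsilon)\qquad\text{and}\qquad\int_0^Sr\ge r_{\min}S.$$

For part (b), let $L_i(x)=x-\eta(x-m_i^*)^2$. This function is $O(1)$-Lipschitz on $[0,q_{\max}]$ and is at least $H(x,m_i^*)$. Lemmas 4 and 6 therefore give

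$$\frac1N\sum_i\mathbb E\operatorname{avg}_sL_i(x_{i,s})\ge\mathbb E\,\phi_S(0)-O\big(\nu+\sqrt{A/\nu}\big).\tag{8}$$

*Unbiased mode.* Use (1) with $a=m^*$. Given $x_s$ and the ladder, $q_s$ has mean $x_s$ and variance at most $\Delta^2/4$. Hence

$$\mathbb E\,e(q)\ge\mathbb E\operatorname{avg}_sL(x_s)-\eta\Delta^2/4,$$

and (8) gives the claim.

*Shifted mode.* Here the sequence $(x_s)$ does not depend on $\theta$. Use (1) with $a=(m^*-\theta)^+$, and write $y_s=(x_s-\theta)^+$ and $d_s=q_s-y_s$.

Extend the ladder in both directions in steps of $\Delta$. If $x_s\ge\theta$, then $|d_s|$ is the distance from $x_s-\theta$ to the extended ladder. Otherwise $d_s=0$. Lemma 7 thus gives

$$\mathbb E_\theta\,d_s^2\le\Delta^2/12,\qquad\mathbb E_\theta|d_s|\le\Delta/\sqrt{12}.$$

Since $q_s\ge x_s-\theta-|d_s|$ and $|y_s-a|\le|x_s-m^*|$,

$$\mathbb E_\theta\big[q_s-\eta(q_s-a)^2\big]\ge L(x_s)-\frac{\eta\Delta^2}{12}-\Delta-\big(1+2\eta|x_s-m^*|\big)\frac{\Delta}{\sqrt{12}}.\tag{9}$$

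It remains to bound $|x_s-m^*|$ on average. Because $f$ is increasing, (K1) implies $x^*\le m^*+1/(2\eta)$ for every type. Also $\mathbb Ex^*\ge m^*$. Hence

$$\mathbb E|x^*-m^*|\le2\,\mathbb E(x^*-m^*)^+\le1/\eta.$$

By Lemma 6, the average of $\mathbb E|x_s-m^*|$ over segments and clients is at most $1/\eta+O(\sqrt{A/\nu})$. Combining this with (8) and (9) bounds the expected loss by

$$\frac{\eta\Delta^2}{12}+\Big(1+\frac3{\sqrt{12}}\Big)\Delta+O\big(\nu+\sqrt{A/\nu}\big).$$

Since $1+3/\sqrt{12}<2$, the proof is complete. ∎

## VII. Conclusions

Unless $\mathrm{NP}=\mathrm{RP}$, the asymptotic optimality of NOVA cannot be extended to finite ladders by any efficient algorithm, even in a single cell. The best efficient guarantee per client is $\eta\Delta^2/4$ for general networks with $\eta\Delta\le2$. For all $\eta$ and $\Delta$ it lies between $\eta\Delta^2/12$ and $\eta\Delta^2/12+2\Delta$. A dithered variant of NOVA achieves both upper bounds.

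Two questions remain open: the exact single-cell constant for bounded $\eta\Delta$, and whether the single-cell hardness persists when clients fade independently.
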